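\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,xcolor,colortbl,pifont}
\usepackage[flushleft]{threeparttable}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\definecolor{bgcolor}{rgb}{0.93,0.99,1}
\newcommand{\cmark}{\ding{51}}
\newcommand{\xmark}{\ding{55}}
\newcommand{\eqdef}{\overset{\text{def}}{=}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\xin}{x^{\rm in}}
\newcommand{\yin}{y^{\rm in}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\range}{range}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\title{\bf Optimal Gradient, Matrix and Prox Complexity via a Primal-Dual Algorithm with Independent Clocks}
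\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{APDA} proved that $G(x)+F(Kx)$ can be minimized at a linear rate when $G$ is smooth and strongly convex with condition number $\kappa_x$, the matrix $K$ has condition number $\kappa_{xy}$, and $F$ is convex with a computable prox. Their method uses $\max\{\kappa_x^{3/4}\kappa_{xy},\kappa_x^{1/4}\kappa_{xy}^2\}$ gradients, up to a constant, to halve the error. Later work reduced this to $\sqrt{\kappa_x}\kappa_{xy}$. We give a method that halves the error with $\lceil 7\sqrt{\kappa_x}\rceil$ gradients, regardless of $K$, and $\lceil 6\sqrt{\kappa_x}\kappa_{xy}\rceil$ matrix and prox calls. We prove that each of the three resulting complexities is optimal, even among randomized methods with unlimited access to the other two oracles. The method keeps one quadratic model per term of the objective and refreshes each model on its own schedule. Its analysis needs only quadratic growth of the dual objective, and so also covers polyhedral $F$ with arbitrary $K$. In federated and decentralized learning it retains the optimal number of communication rounds, while a client with local condition number $\kappa_i$ computes only $\cO(\sqrt{\kappa_i}\log\frac1\varepsilon)$ gradients in total.
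\end{abstract}

\tableofcontents

\section{Introduction}

A distributed training method spends two resources: local computation and communication. Local gradient methods, such as federated averaging \citep{FedAvg}, use more of the first in order to save the second. ProxSkip \citep{ProxSkip} showed that the saving can be proved, and \citet{APDA} obtained the same saving with less local work.

Both results are special cases of statements about composite optimization. There, local work becomes a gradient of a smooth function, and communication becomes a matrix product or a proximity operator.

\subsection{Towards optimality in all oracles at once}

It is natural to ask whether one resource has to be traded for another at all. For affine constraints, no trade-off is needed \citep{OPAPC,Salim}. The proof replaces the constraint matrix by a well-conditioned one, obtained from a Chebyshev polynomial, without changing the feasible set. This device is not available for inequality constraints or nonsmooth regularizers. We show that the conclusion holds for them nevertheless.

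\subsection{Problem formulation}

We study the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^{d_x}} G(x)+F(Kx),
\end{equation}
where $K\in\R^{d_y\times d_x}$ has operator norm at most $L_{xy}>0$. Writing $F^\star$ for the conjugate of $F$, the associated saddle function is
\[
\cL(x,y)\eqdef G(x)+\la y,Kx\ra-F^\star(y).
\]

\begin{assumption}\label{as:G}
We have $G(x)=\sum_{i=1}^n f_i(P_ix)$, where $f_i$ is $L_i$-smooth and $\mu_i$-strongly convex with $\mu_i>0$. Each matrix $P_i$ extracts a subset of the coordinates, and every coordinate is extracted at least once.
\end{assumption}

Let $M\eqdef\sum_{i=1}^n\mu_iP_i^\top P_i$ and $\|x\|_M^2\eqdef\la x,Mx\ra$, so that $G$ is $1$-strongly convex in $\|\cdot\|_M$. In the Euclidean norm, $G$ is $\mu_x$-strongly convex and $L_x$-smooth, with $\mu_x\eqdef\lambda_{\min}(M)$ and $L_x\eqdef\lambda_{\max}(\sum_{i=1}^n L_iP_i^\top P_i)$. For $n=1$ the assumption says only that $G$ is smooth and strongly convex. We allow $n>1$ in order to count the work of each client separately.

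\begin{assumption}\label{as:F}
The function $F:\R^{d_y}\to\R\cup\{+\infty\}$ is convex, closed and proper, and $\cL$ has a saddle point.
\end{assumption}

The saddle points then form a set $\{x^\star\}\times Y^\star$, with $Y^\star$ closed and convex. We write $\cL^\star$ for the saddle value.

\begin{assumption}[See \citet{APDG,APDA}]\label{as:K}
For some $\mu_{xy}>0$, either $\mu_{xy}^2\le\lambda_{\min}(KK^\top)$, or $\mu_{xy}^2\le\lambda^+_{\min}(KK^\top)$ and $\partial F^\star(y)\subseteq\range K$ for all $y$.
\end{assumption}

Here $\lambda_{\min}^+$ is the least positive eigenvalue. The condition numbers are
\[
\kappa_i\eqdef \frac{L_i}{\mu_i},\qquad \kappa_x\eqdef \frac{L_x}{\mu_x},\qquad \kappa_{xy}\eqdef \frac{L_{xy}}{\mu_{xy}}.
\]
A method accesses the problem through the \emph{gradient}, \emph{matrix} and \emph{prox} oracles:
\begin{equation}\label{eq:oracles}
x\mapsto (G(x),\nabla G(x)),\qquad (x,y)\mapsto(Kx,K^\top y),\qquad (y,\eta)\mapsto\prox_{\eta F^\star}(y).
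\end{equation}
Here $\prox_{\eta F^\star}(y)$ minimizes $\eta F^\star(\cdot)+\frac12\|\cdot-y\|^2$, and $\eta>0$ is arbitrary. By Moreau's identity, the last oracle is equivalent to the prox of $F$.

\subsection{APDA with Inexact Prox}

The method of \citet{APDA} adds a correction to the dual step of \citet{CP}, and approximates the prox of $G$ by an inner gradient method. Their main result (Theorem~2 in their paper) concerns Assumptions~\ref{as:G}--\ref{as:K} with $n=1$. With their best inner method, it gives
\begin{equation}\label{eq:old}
\cO\left(\max\left\{\kappa_x^{3/4}\kappa_{xy},\kappa_x^{1/4}\kappa_{xy}^2\right\}\log\tfrac1\varepsilon\right)
\quad\text{and}\quad
\cO\left(\max\left\{\kappa_x^{1/2}\kappa_{xy},\kappa_{xy}^2\right\}\log\tfrac1\varepsilon\right)
\end{equation}
gradient and prox calls, respectively.

\subsection{Related work}

For general $F$ and $K$ of full row rank, \citet{Zhu} reached $\sqrt{\kappa_x}\kappa_{xy}\log\frac1\varepsilon$ calls to each oracle, up to further logarithmic factors. \citet{LiGrigas} obtained this bound without such factors, using single-loop methods. Both papers prove matching lower bounds for linear-span methods when all oracles are charged together. Further accelerated splitting methods are given by \citet{APAPC} and \citet{Recipe}.

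A gradient complexity independent of $K$, together with an optimal matrix complexity, is known for affine constraints \citep{OPAPC,Salim} and for smooth $F^\star$ \citep{KB}. The last paper is the closest to ours on the side of upper bounds. It uses gradients of $F^\star$, and their number grows with the smoothness constant of $F^\star$, which is infinite in our setting. One can also save gradients by solving the subproblems of an accelerated proximal gradient method inexactly \citep{Schmidt,Villa,LiWang}. The usual accuracy requirements on the inner solver then cost extra logarithmic factors in the matrix and prox counts.

Our method belongs to the family of \emph{sliding} methods, which freeze a gradient while other oracles are called \citep{Lan,LanOuyang,LOZ,KB}. In particular, proximal terms centered at earlier averages appear in the primal-dual sliding of \citet{LOZ}. \citet{ZhangJaillet} combine several proximal terms to update dual blocks at different rates. Restarting an averaged primal-dual method under a growth condition is also an established idea \citep{Applegate,Fercoq}.

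Lower bounds of order $\sqrt{\kappa_x}\log\frac1\varepsilon$ for randomized methods on quadratics follow from \citet{DEM}; see \citet{Shamir} for a short proof. \citet{WS} give lower bounds for prox oracles in finite sums, and use random rotations to handle randomized methods. \citet{OptISTA} give a lower bound for composite problems in which gradient and prox calls are equal in number. We know of no earlier bound that isolates the prox oracle in \eqref{eq:problem}.

\section{Summary of Contributions}

We determine, up to absolute constants, the complexity of \eqref{eq:problem} under Assumptions~\ref{as:G}--\ref{as:K} in each of the oracles \eqref{eq:oracles}. Table~\ref{tab:1} compares our bounds with earlier ones.

\begin{table}[t]
\centering
\caption{Oracle complexity of problem \eqref{eq:problem} for $n=1$. Constants and a factor $\log\frac1\varepsilon$ are omitted.}
\label{tab:1}
\footnotesize
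\begin{threeparttable}
\begin{tabular}{lccc}
\toprule
Result & General $F$ & \# Gradient calls & \# Matrix and prox calls\\
\midrule
\citet{APDA} & \cmark & $\max\{\kappa_x^{3/4}\kappa_{xy},\kappa_x^{1/4}\kappa_{xy}^2\}$ & $\max\{\sqrt{\kappa_x}\kappa_{xy},\kappa_{xy}^2\}$\\
\citet{Salim} & \xmark\tnote{(a)} & $\sqrt{\kappa_x}$ & $\sqrt{\kappa_x}\kappa_{xy}$\\
\citet{KB} & \xmark\tnote{(b)} & $\sqrt{\kappa_x}$ & $\sqrt{\kappa_x}\kappa_{xy}$\\
\citet{Zhu}\tnote{(c,d)} & \cmark & $\sqrt{\kappa_x}\kappa_{xy}$ & $\sqrt{\kappa_x}\kappa_{xy}$\\
\citet{LiGrigas}\tnote{(c)} & \cmark & $\sqrt{\kappa_x}\kappa_{xy}$ & $\sqrt{\kappa_x}\kappa_{xy}$\\
\midrule
\rowcolor{bgcolor} Upper bound (Theorem~\ref{thm:main}) & \cmark & $\sqrt{\kappa_x}$ & $\sqrt{\kappa_x}\kappa_{xy}$\\
\rowcolor{bgcolor} Lower bound (Theorem~\ref{thm:lower}) & --- & $\sqrt{\kappa_x}$ & $\sqrt{\kappa_x}\kappa_{xy}$ for each\\
\bottomrule
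\end{tabular}
\begin{tablenotes}
\scriptsize
\item[(a)] Affine constraints only.
\item[(b)] Smooth $F^\star$ only. The last column counts matrix calls; gradients of $F^\star$ are needed in addition.
\item[(c)] For general $F$, the matrix $K$ is assumed to have full row rank.
\item[(d)] Up to further logarithmic factors.
\end{tablenotes}
\end{threeparttable}
\end{table}

\subsection{Sliding without nested loops}
Algorithm~\ref{alg:1} gives each $f_i$, and the term $F(Kx)$, its own budget of oracle calls. The budgets need not be ordered or divide one another, and their contributions to the error simply add (Theorem~\ref{thm:gap}). The constants do not depend on $n$. By comparison, the recursive scheme of \citet[Corollary~1]{KB}, which also handles monotone operators, carries a factor $6^n$.

\subsection{General theory}
Our main result, Theorem~\ref{thm:main}, improves both bounds in \eqref{eq:old}. It improves the gradient bound of \citet{LiGrigas} by the factor $\kappa_{xy}$, with no loss in the order of the other two counts. It also replaces Assumption~\ref{as:K} by a weaker growth condition. This condition holds, for example, for any feasible system of linear inequalities, and for $\|Kx\|_1$ with any $K$.

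\subsection{Lower bounds}
Theorem~\ref{thm:lower} shows that none of the three counts can be improved, even by randomization and free use of the other oracles. In particular, $\Omega(\sqrt{\kappa_x}\kappa_{xy}\log\frac1\varepsilon)$ prox calls are needed when $G$ and $K$ are known completely. The theorem also shows that a method making $\cO(1)$ matrix calls per gradient needs $\Omega(\sqrt{\kappa_x}\kappa_{xy}\log\frac1\varepsilon)$ gradients. So our gradient bound cannot be reached by a sharper analysis of such methods.

\subsection{Federated learning}
With the optimal order of communication rounds, client $i$ computes $\cO(\sqrt{\kappa_i}\log\frac1\varepsilon)$ gradients (Theorem~\ref{thm:FL} and Table~\ref{tab:2}). This is what accelerated gradient descent would spend on minimizing $f_i$ alone.

\section{From Chambolle-Pock to Independent Clocks}

We motivate the method by writing two classical algorithms in a common form.

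\subsection{Chambolle-Pock as a sequence of models}
In its $k$-th primal step, the method of \citet{CP} replaces $F(Kx)$ by the model
\[
\la K^\top\bar y^{k-1},x\ra+\frac1{2\eta_x}\|x-w^{k-1}\|^2,
\]
where $w^{k-1}$ is the previous primal point and $\bar y^{k-1}$ is an extrapolated dual point. After $N$ steps it returns the average of the points $w^k$, with weights $1/N$.

\subsection{Accelerated gradient descent as a sequence of models}
Nesterov's method for an $L$-smooth convex function $f$, in the averaging form of \citet{AT}, obtains $w^k$ by minimizing a model of the same shape:
\[
\la\nabla f(v^k),x\ra+\frac{2L}{2k-1}\|x-w^{k-1}\|^2.
\]
Here $v^k$ is a convex combination of earlier points. With this choice of stepsizes, the output is the average of the points $w^k$ with weights $(2k-1)/N^2$.

\subsection{Running all models together}
In both cases the weights sum to one. We may therefore view them as the lengths of consecutive \emph{windows} of the interval $[0,1)$, with one model active in each window. We call such a partition a \emph{clock}.

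Give each term of \eqref{eq:problem} its own clock, and let $z(s)$ minimize the sum of the models active at time $s$. When a window ends, its clock takes the average of $z$ over that window as its new point $w^k$. However the clocks interleave, their weighted outputs all equal $\int_0^1z(s)\,ds$. Their guarantees thus concern the same point and can be added.

\section{Primal-Dual Algorithm with Independent Clocks (Algorithm~\ref{alg:1})}

\subsection{The method}
Clock $0$ belongs to $F(Kx)$, and we set $P_0\eqdef I$. Clock $i\ge1$ belongs to $f_i$. Given positive integers $N_0,\dots,N_n$, define the grid points
\[
s_{0,k}\eqdef\frac{k}{N_0}\quad(0\le k\le N_0),\qquad s_{i,k}\eqdef\frac{k^2}{N_i^2}\quad(i\ge1,\ 0\le k\le N_i).
\]
For $1\le k\le N_i$, the $k$-th window of clock $i$ is $I_{i,k}\eqdef[s_{i,k-1},s_{i,k})$. Its length is denoted by $a_{i,k}$.

\begin{algorithm}[t]
\caption{Primal-Dual Algorithm with Independent Clocks (PDIC)}
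\label{alg:1}
\begin{algorithmic}[1]
\State \textbf{Input}: point $(\xin,\yin)$; budgets $N_0,\dots,N_n$; stepsizes $\eta_x,\eta_y>0$
\State $w_i^0=P_i\xin$ for $i=0,\dots,n$; \quad $y^0=\bar y^0=\yin$
\State Let $0=t_0<t_1<\dots<t_T=1$ be the distinct values among the $s_{i,k}$
\For{$r=0,\dots,T-1$}
  \For{each window $I_{i,k}$ that starts at $t_r$}
    \If{$i=0$}
      \State $g_0^k=K^\top\bar y^{k-1}$, \quad $\rho_{0,k}=1/\eta_x$
    \Else
      \State $v_i^k=\frac1{s_{i,k}}\big(\sum_{l=1}^{k-1}a_{i,l}w_i^l+a_{i,k}w_i^{k-1}\big)$, \quad $g_i^k=\nabla f_i(v_i^k)$, \quad $\rho_{i,k}=\frac{4L_i}{2k-1}$
    \EndIf
    \State Replace model $i$ by $m_i(x)=\la g_i^k,P_ix\ra+\frac{\rho_{i,k}}2\|P_ix-w_i^{k-1}\|^2$
  \EndFor
  \State $z(s)=\arg\min_x\sum_{i=0}^nm_i(x)$ for $s\in[t_r,t_{r+1})$
  \For{each window $I_{i,k}$ that ends at $t_{r+1}$}
    \State $w_i^k=\frac1{a_{i,k}}\int_{I_{i,k}}P_iz(s)\,ds$
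    \If{$i=0$}
      \State $y^k=\prox_{\eta_yF^\star}(y^{k-1}+\eta_yKw_0^k)$, \quad $\bar y^k=2y^k-y^{k-1}$
    \EndIf
  \EndFor
\EndFor
\State \textbf{Output}: $\hat x=\int_0^1z(s)\,ds$, \quad $\hat y=\frac1{N_0}\sum_{k=1}^{N_0}y^k$
\end{algorithmic}
\end{algorithm}

Every step of Algorithm~\ref{alg:1} is explicit. The sum of the models has a diagonal positive definite Hessian. The path $z$ is piecewise constant with $T\le\sum_{i=0}^nN_i$ pieces, so the integrals are finite sums that can be accumulated during the run. One run evaluates $\nabla f_i$ exactly $N_i$ times, and each of $K$, $K^\top$ and the prox exactly $N_0$ times.

\subsection{The errors of the clocks add up}

\begin{theorem}\label{thm:gap}
Let Assumptions~\ref{as:G} and~\ref{as:F} hold, and let $\eta_x\eta_yL_{xy}^2\le1$. Then the output of Algorithm~\ref{alg:1} satisfies $\hat y\in\dom F^\star$ and, for all $x\in\R^{d_x}$ and $y\in\dom F^\star$,
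\begin{equation}\label{eq:gap}
\cL(\hat x,y)-\cL(x,\hat y)\le\sum_{i=1}^n\frac{2L_i}{N_i^2}\|P_i(x-\xin)\|^2+\frac{\|x-\xin\|^2}{2\eta_xN_0}+\frac{\|y-\yin\|^2}{2\eta_yN_0}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:gap}. It does not use strong convexity.

\section{Restarted PDIC (Algorithm~\ref{alg:2})}

To obtain a linear rate, we restart Algorithm~\ref{alg:1} from its own output.

\begin{algorithm}[h]
\caption{Restarted PDIC}
\label{alg:2}
\begin{algorithmic}[1]
\State \textbf{Input}: point $(x^{(0)},y^{(0)})$; parameters of Algorithm~\ref{alg:1}
\For{$j=0,1,\dots$}
\State $(x^{(j+1)},y^{(j+1)})=$ output of Algorithm~\ref{alg:1} started at $(x^{(j)},y^{(j)})$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Quadratic growth of the dual objective}

Define the dual suboptimality and, for a parameter $\delta>0$, the error measure
\[
E(y)\eqdef\cL^\star-\min_x\cL(x,y)\in[0,+\infty],\qquad
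\Delta(x,y)\eqdef\|x-x^\star\|_M^2+\delta\dist^2(y,Y^\star).
\]
We abbreviate $\Delta^j\eqdef\Delta(x^{(j)},y^{(j)})$.

\begin{assumption}\label{as:growth}
We have $E(y)\ge\frac\delta2\dist^2(y,Y^\star)$ for every $y$ with $E(y)\le\Delta^0$.
\end{assumption}

The next lemma lists three sufficient conditions. They are of a standard kind, and we prove them in Appendix~\ref{app:growth}.

\begin{lemma}\label{lem:growth}
Let Assumptions~\ref{as:G} and~\ref{as:F} hold. For every starting point, Assumption~\ref{as:growth} holds
\begin{itemize}
\item[(i)] with $\delta=\mu_{xy}^2/L_x$, if Assumption~\ref{as:K} holds;
\item[(ii)] with $\delta=\mu_y$, if $F^\star$ is $\mu_y$-strongly convex;
\item[(iii)] with some $\delta>0$ depending on the problem and the starting point, if $F$ is polyhedral.
\end{itemize}
\end{lemma}

In case (i) with $n=1$, the ratio of the primal and dual weights in $\Delta$ agrees, up to an absolute constant, with that in the Lyapunov function of \citet{APDA}.

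\subsection{Restarted PDIC converges linearly}

\begin{theorem}[Main result]\label{thm:main}
Let Assumptions~\ref{as:G}, \ref{as:F} and~\ref{as:growth} hold. Run Algorithm~\ref{alg:2} with integer budgets and stepsizes satisfying
\begin{equation}\label{eq:params}
N_i\ge7\sqrt{\kappa_i}\quad(i\ge1),\qquad N_0\ge\frac{6L_{xy}}{\sqrt{\mu_x\delta}},\qquad\eta_x=\frac{12}{\mu_xN_0},\qquad\eta_y=\frac3{\delta N_0}.
\end{equation}
Then $\Delta^j\le2^{-j}\Delta^0$ for all $j\ge0$.

In particular, let Assumptions~\ref{as:G}--\ref{as:K} hold with $n=1$, and let $\delta=\mu_{xy}^2/L_x$ and $\varepsilon\in(0,1)$. With the smallest budgets in \eqref{eq:params}, the method reaches $\Delta^j\le\varepsilon\Delta^0$ using
\begin{itemize}
\item[(i)] $\lceil7\sqrt{\kappa_x}\rceil\lceil\log_2\frac1\varepsilon\rceil$ evaluations of $\nabla G$;
\item[(ii)] $\lceil6\sqrt{\kappa_x}\kappa_{xy}\rceil\lceil\log_2\frac1\varepsilon\rceil$ evaluations of each of $K$, $K^\top$ and the prox of $F^\star$.
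\end{itemize}
\end{theorem}

The proof, given in Appendix~\ref{app:main}, applies \eqref{eq:gap} with $x$ equal to the minimizer of $\cL(\cdot,\hat y)$. The left-hand side then contains all of $E(\hat y)$, including the curvature that the dual objective inherits from $G$ through $K$. For this reason we do not need the correction of the dual step used by \citet{APDG} and \citet{APDA}.

The gradient budgets do not involve $\delta$, so they are the same in all three cases of Lemma~\ref{lem:growth}. The method does need a valid $\delta$ to set $N_0$ and the stepsizes. In case (iii), $\delta$ depends on a Hoffman constant, which may be hard to estimate.

\section{Lower Bounds for the Three Oracles}

In this section $n=1$ and $\delta=\mu_{xy}^2/L_x$. A \emph{randomized method} chooses its queries and its output $\hat x$ as arbitrary measurable functions of earlier answers and of an independent random seed. We make no linear-span assumption. As usual, the dimension is unrestricted.

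\begin{theorem}\label{thm:lower}
Fix $L_x\ge\mu_x>0$, $L_{xy}\ge\mu_{xy}>0$, and one of the oracles \eqref{eq:oracles}. Put
\[
Q\eqdef\begin{cases}\kappa_x&\text{for the gradient oracle},\\ \kappa_x\kappa_{xy}^2&\text{for the matrix oracle or the prox oracle},\end{cases}
\qquad q\eqdef\frac{\sqrt Q-1}{\sqrt Q+1},
\]
and suppose $Q>1$. For every integer $N\ge0$ there is a distribution over problems of a fixed dimension, satisfying Assumptions~\ref{as:G}--\ref{as:K} with these constants, such that the following hold.
\begin{itemize}
\item[(i)] Among $G$, $K$ and $F$, only the object behind the chosen oracle is random.
\item[(ii)] For every randomized method that calls this oracle at most $N$ times, with probability at least $3/4$,
\begin{equation}\label{eq:lower}
\mu_x\|\hat x-x^\star\|^2\ge\tfrac1{10}\,q^{2N+2}\,\Delta(0,0)>0.
\end{equation}
\end{itemize}
Consequently, let $\varepsilon<\frac1{10}$, and suppose that a method with at most $N$ such calls achieves $\mu_x\|\hat x-x^\star\|^2\le\varepsilon\Delta(0,0)$ with probability at least $1/2$ on every problem of the class. Then
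\[
N\ge\frac{\sqrt Q-1}4\log\frac1{10\varepsilon}-1.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. For $\kappa_x\ge2$ and small $\varepsilon$, the three bounds match Theorem~\ref{thm:main} up to absolute constants. The order of the gradient bound is known \citep{DEM,Shamir}, as is that of the matrix bound for linear-span methods \citep{Salim,KB}. We include these two cases because a single construction gives all three.

The budget $N_0$ in \eqref{eq:params} also has optimal order under Assumption~\ref{as:growth}, for any $\delta\le L_{xy}^2/(2\mu_x)$. If $\delta\le L_{xy}^2/L_x$, apply the theorem with $\mu_{xy}=\sqrt{\delta L_x}$. Otherwise, apply it with $\mu_{xy}=L_{xy}$ and with the smaller smoothness constant $L_{xy}^2/\delta$. In both cases $Q=L_{xy}^2/(\mu_x\delta)$.

\section{Application to Federated and Decentralized Learning}

Suppose that $n$ clients wish to minimize $\sum_{i=1}^nf_i(x)$ over $x\in\R^d$. Client $i$ holds $f_i$, which is $L_i$-smooth and $\mu_i$-strongly convex. Let $\kappa\eqdef\max_iL_i/\min_i\mu_i$.

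\subsection{Application of Algorithm~\ref{alg:2}}

In the \emph{centralized} case a server runs the method and requests gradients from the clients. We take $P_i=I$, $K=I$ and $F=0$.

In the \emph{decentralized} case, one communication round is a multiplication by $W=\hat W\otimes I_d$, where $\hat W$ is a gossip matrix of the network \citep{Scaman}. That is, $\hat W$ is symmetric positive semidefinite, its off-diagonal entries vanish outside the edges, and its kernel consists of the constant vectors. Let $\chi\eqdef\lambda_{\max}(W)/\lambda_{\min}^+(W)$. We take $x=(x_1,\dots,x_n)\in\R^{nd}$, $P_ix=x_i$ and $K=\sqrt W$, and let $F$ be the indicator function of $\{0\}$.

\begin{theorem}\label{thm:FL}
Let $y^{(0)}=0$, $\varepsilon\in(0,1)$ and $J=\lceil\log_2\frac1\varepsilon\rceil$. With suitable parameters, Algorithm~\ref{alg:2} reaches $\Delta^J\le\varepsilon\Delta^0$ at the following cost.
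\begin{itemize}
\item[(i)] In the centralized case there are at most $14J\max_i\sqrt{\kappa_i}$ rounds. Client $i$ takes part in at most $14J\sqrt{\kappa_i}$ of them, and computes one gradient each time.
\item[(ii)] In the decentralized case there are $J\lceil6\sqrt{\kappa\chi}\rceil$ rounds, and client $i$ computes $J\lceil7\sqrt{\kappa_i}\rceil$ gradients.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:FL}.

\subsection{Summary of complexity results}

\begin{table}[h]
\centering
\caption{Federated and decentralized learning with a common $\mu_i=\mu$. Constants and logarithmic factors are omitted. The counts for ProxSkip and GradSkip are in expectation.}
\label{tab:2}
\footnotesize
\begin{tabular}{llcc}
\toprule
Setting & Method & \# Rounds & \# Gradients of client $i$\\
\midrule
Centralized & ProxSkip \citep{ProxSkip} & $\sqrt\kappa$ & $\kappa$\\
 & GradSkip \citep{GradSkip} & $\sqrt\kappa$ & $\sqrt\kappa\min\{\kappa_i,\sqrt\kappa\}$\\
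 & Accelerated gradient descent & $\sqrt\kappa$ & $\sqrt\kappa$\\
\rowcolor{bgcolor} & Algorithm~\ref{alg:2} & $\sqrt\kappa$ & $\sqrt{\kappa_i}$\\
\midrule
Decentralized & \citet{APDA}, Algorithm 3 & $\sqrt{\kappa\chi}$ & $\kappa^{3/4}$\\
 & \citet{OPAPC} & $\sqrt{\kappa\chi}$ & $\sqrt\kappa$\\
\rowcolor{bgcolor} & Algorithm~\ref{alg:2} & $\sqrt{\kappa\chi}$ & $\sqrt{\kappa_i}$\\
\bottomrule
\end{tabular}
\end{table}

As functions of $\kappa$ and $\chi$, the round counts in Table~\ref{tab:2} match the lower bounds of \citet{Scaman}. When all clients have the same constants, we recover the complexities of \citet{OPAPC} without Chebyshev acceleration. When they differ, a well-conditioned client no longer pays for a badly conditioned one. We do not claim that $\sqrt{\kappa_i}$ is necessary for every individual client. Methods that sample clients, or that exploit the condition number of the sum, have guarantees of a different form.

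\clearpage
\part*{Appendix}
\appendix

\section{Analysis of PDIC (Algorithm~\ref{alg:1})}\label{app:gap}

Fix $x\in\R^{d_x}$ and $y\in\dom F^\star$. The product $c_i\eqdef\rho_{i,k}a_{i,k}$ does not depend on $k$:
\[
c_0=\frac1{\eta_xN_0},\qquad c_i=\frac{4L_i}{N_i^2}\quad(i\ge1).
\]
For $i=0,\dots,n$, define
\[
R_i\eqdef\sum_{k=1}^{N_i}a_{i,k}\la g_i^k,w_i^k-P_ix\ra,\qquad
V_i\eqdef\|w_i^{N_i}-P_ix\|^2+\sum_{k=1}^{N_i}\|w_i^k-w_i^{k-1}\|^2.
\]
Since the windows of each clock partition $[0,1)$, we have
\begin{equation}\label{eq:same}
\sum_{k=1}^{N_i}a_{i,k}w_i^k=P_i\hat x\qquad(i=0,\dots,n).
\end{equation}

\subsection{Three lemmas}

The first lemma is the only place where the clocks interact.

\begin{lemma}\label{lem:models}
We have
\[
\sum_{i=0}^n\left(R_i+\frac{c_i}2V_i\right)\le\sum_{i=0}^n\frac{c_i}2\|P_i(x-\xin)\|^2.
\]
\end{lemma}

\begin{proof}
For $s\in[0,1)$, let $k_i=k_i(s)$ be the index with $s\in I_{i,k_i}$. The optimality condition for $z(s)$ is
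\[
\sum_{i=0}^nP_i^\top\left(g_i^{k_i}+\rho_{i,k_i}\big(P_iz(s)-w_i^{k_i-1}\big)\right)=0.
\]
Take the inner product with $z(s)-x$ and integrate over $[0,1)$, splitting the $i$-th integral along the windows of clock $i$. This gives
\begin{equation}\label{eq:integrated}
\sum_{i=0}^nR_i+\sum_{i=0}^n\sum_{k=1}^{N_i}\frac{c_i}{a_{i,k}}\int_{I_{i,k}}\la P_iz(s)-w_i^{k-1},P_iz(s)-P_ix\ra\,ds=0.
\end{equation}
The function $p\mapsto\la p-w_i^{k-1},p-P_ix\ra$ is convex, and the mean of $P_iz$ over $I_{i,k}$ is $w_i^k$. By Jensen's inequality, the $(i,k)$ term of the double sum is at least
\[
c_i\la w_i^k-w_i^{k-1},w_i^k-P_ix\ra=\frac{c_i}2\left(\|w_i^k-w_i^{k-1}\|^2+\|w_i^k-P_ix\|^2-\|w_i^{k-1}-P_ix\|^2\right).
\]
The sum of these bounds over $k$ is $\frac{c_i}2(V_i-\|P_i(\xin-x)\|^2)$. Substituting into \eqref{eq:integrated} proves the claim.
\end{proof}

The second lemma is the usual estimate for accelerated gradient descent. It holds regardless of how the points $w_i^k$ were produced.

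\begin{lemma}\label{lem:smooth}
For $i\ge1$, we have $f_i(P_i\hat x)-f_i(P_ix)\le R_i+\frac{c_i}2V_i$.
\end{lemma}

\begin{proof}
We drop the index $i$. Put $u^0=w^0$ and $u^k=\frac1{s_k}\sum_{l=1}^ka_lw^l$ for $k\ge1$. Since $s_0=0$, for every $k\ge1$ we have
\[
s_ku^k=s_{k-1}u^{k-1}+a_kw^k,\qquad u^k-v^k=\frac{a_k}{s_k}(w^k-w^{k-1}),\qquad\frac{La_k^2}{s_k}=\frac{L(2k-1)^2}{k^2N^2}\le c.
\]
Smoothness, followed by convexity, gives
\begin{align*}
s_kf(u^k)&\le s_k\big(f(v^k)+\la g^k,u^k-v^k\ra\big)+\frac c2\|w^k-w^{k-1}\|^2\\
&=s_{k-1}\big(f(v^k)+\la g^k,u^{k-1}-v^k\ra\big)+a_k\big(f(v^k)+\la g^k,w^k-v^k\ra\big)+\frac c2\|w^k-w^{k-1}\|^2\\
&\le s_{k-1}f(u^{k-1})+a_kf(Px)+a_k\la g^k,w^k-Px\ra+\frac c2\|w^k-w^{k-1}\|^2.
\end{align*}
Now sum over $k$. The claim follows because $s_N=\sum_ka_k=1$, and $u^N=P\hat x$ by \eqref{eq:same}.
\end{proof}

The third lemma is the corresponding estimate for the dual steps of Chambolle-Pock.

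\begin{lemma}\label{lem:dual}
If $\eta_x\eta_yL_{xy}^2\le1$, then
\[
\la y,K\hat x\ra-F^\star(y)-\la\hat y,Kx\ra+F^\star(\hat y)\le R_0+\frac{c_0}2V_0+\frac{\|y-\yin\|^2}{2\eta_yN_0}.
\]
\end{lemma}

\begin{proof}
Write $N=N_0$, $w^k=w_0^k$, $d^0=0$ and $d^k=y^k-y^{k-1}$. The prox step says that $Kw^k-d^k/\eta_y\in\partial F^\star(y^k)$. Hence
\[
F^\star(y^k)-F^\star(y)\le\la Kw^k,y^k-y\ra+\frac1{2\eta_y}\left(\|y^{k-1}-y\|^2-\|y^k-y\|^2-\|d^k\|^2\right).
\]
Add $\la y,Kw^k\ra-\la y^k,Kx\ra$ to both sides, so that the inner product on the right becomes $\la y^k,K(w^k-x)\ra$. Substitute $y^k=\bar y^{k-1}+d^k-d^{k-1}$ in it and sum over $k$. By \eqref{eq:same} and the convexity of $F^\star$,
\begin{multline}\label{eq:dualsum}
N\big(\la y,K\hat x\ra-F^\star(y)-\la\hat y,Kx\ra+F^\star(\hat y)\big)\\
\le NR_0+\frac{\|y-\yin\|^2}{2\eta_y}-\frac1{2\eta_y}\sum_{k=1}^N\|d^k\|^2+\sum_{k=1}^N\la d^k-d^{k-1},K(w^k-x)\ra.
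\end{multline}
The stepsize condition implies $|\la d,Ku\ra|\le\frac1{2\eta_y}\|d\|^2+\frac1{2\eta_x}\|u\|^2$ for all $d$ and $u$. Summing by parts, the last sum in \eqref{eq:dualsum} equals
\[
\la d^N,K(w^N-x)\ra-\sum_{k=1}^{N-1}\la d^k,K(w^{k+1}-w^k)\ra\le\frac1{2\eta_y}\sum_{k=1}^N\|d^k\|^2+\frac{V_0}{2\eta_x}.
\]
Insert this into \eqref{eq:dualsum} and divide by $N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}

The points $y^1,\dots,y^{N_0}$ lie in the convex set $\dom F^\star$, and so does $\hat y$. Adding Lemma~\ref{lem:smooth} for $i=1,\dots,n$ to Lemma~\ref{lem:dual} yields
\[
\cL(\hat x,y)-\cL(x,\hat y)\le\sum_{i=0}^n\left(R_i+\frac{c_i}2V_i\right)+\frac{\|y-\yin\|^2}{2\eta_yN_0}.
\]
Lemma~\ref{lem:models} now gives \eqref{eq:gap}.\qed

\section{Analysis of Restarted PDIC (Algorithm~\ref{alg:2})}\label{app:main}

\subsection{Progress in one run}

\begin{lemma}\label{lem:run}
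Under Assumptions~\ref{as:G} and~\ref{as:F}, Algorithm~\ref{alg:1} with parameters \eqref{eq:params} satisfies
\[
\|\hat x-x^\star\|_M^2+2E(\hat y)\le\tfrac12\Delta(\xin,\yin).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:params},
\[
\eta_x\eta_yL_{xy}^2=\frac{36L_{xy}^2}{\mu_x\delta N_0^2}\le1,\qquad\frac{2L_i}{N_i^2}\le\frac{\mu_i}{24},\qquad\frac1{2\eta_xN_0}=\frac{\mu_x}{24},\qquad\frac1{2\eta_yN_0}=\frac\delta6.
\]
Since $\mu_x\|\cdot\|^2\le\|\cdot\|_M^2$, Theorem~\ref{thm:gap} gives, for all $x$ and all $y\in\dom F^\star$,
\begin{equation}\label{eq:gap2}
\cL(\hat x,y)-\cL(x,\hat y)\le\frac1{12}\|x-\xin\|_M^2+\frac\delta6\|y-\yin\|^2.
\end{equation}
Let $y^\star$ be the point of $Y^\star$ nearest to $\yin$, and let $\tilde x$ minimize $\cL(\cdot,\hat y)$. Then $\cL(\tilde x,\hat y)=\cL^\star-E(\hat y)$, and $E(\hat y)$ is finite. The functions $\cL(\cdot,y^\star)$ and $\cL(\cdot,\hat y)$ are $1$-strongly convex in $\|\cdot\|_M$, with minimizers $x^\star$ and $\tilde x$. Using also $\cL(x^\star,\hat y)\le\cL^\star$, we get
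\[
\cL(\hat x,y^\star)\ge\cL^\star+\frac12\|\hat x-x^\star\|_M^2,\qquad
\frac12\|\tilde x-x^\star\|_M^2\le\cL(x^\star,\hat y)-\cL(\tilde x,\hat y)\le E(\hat y).
\]
The second bound implies $\|\tilde x-\xin\|_M^2\le2\|\xin-x^\star\|_M^2+4E(\hat y)$. Therefore \eqref{eq:gap2} at $(x,y)=(\tilde x,y^\star)$ gives
\[
\frac12\|\hat x-x^\star\|_M^2+E(\hat y)\le\frac16\Delta(\xin,\yin)+\frac13E(\hat y).
\]
Rearranging, $\frac32\|\hat x-x^\star\|_M^2+2E(\hat y)\le\frac12\Delta(\xin,\yin)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Suppose that $\Delta^j\le2^{-j}\Delta^0$. By Lemma~\ref{lem:run}, $E(y^{(j+1)})\le\Delta^j/4\le\Delta^0$, so Assumption~\ref{as:growth} applies to $y^{(j+1)}$. Using the lemma once more,
\[
\Delta^{j+1}\le\|x^{(j+1)}-x^\star\|_M^2+2E(y^{(j+1)})\le\tfrac12\Delta^j.
\]
The first claim follows by induction. Under Assumption~\ref{as:K}, Lemma~\ref{lem:growth}(i) allows $\delta=\mu_{xy}^2/L_x$, and then $L_{xy}/\sqrt{\mu_x\delta}=\sqrt{\kappa_x}\kappa_{xy}$. Multiplying the budgets by $\lceil\log_2\frac1\varepsilon\rceil$ gives (i) and (ii).\qed

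\subsection{Proof of Theorem~\ref{thm:FL}}\label{app:FL}

\paragraph{Centralized case.}
Here $\dom F^\star=Y^\star=\{0\}$, so every dual iterate is zero and Assumption~\ref{as:growth} holds for every $\delta$. With $L_{xy}=1$ and $\delta=36/\mu_x$ we may take $N_0=1$. Let $N_i$ be the least power of two that is at least $7\sqrt{\kappa_i}$, so that $N_i\le14\sqrt{\kappa_i}$. The grids are then nested, and $T=\max_{i\ge1}N_i$. The server stores all models. At time $t_r$ it contacts, in one round, the clients whose windows start at $t_r$. Theorem~\ref{thm:main} gives (i).

\paragraph{Decentralized case.}
Here $F^\star=0$. At the solution the local gradients sum to zero, so $\nabla G(x^\star)\in\range K^\top$ and a saddle point exists. Assumption~\ref{as:K} holds with $\mu_{xy}^2=\lambda_{\min}^+(W)$. With $L_{xy}^2=\lambda_{\max}(W)$ we have $\kappa_x=\kappa$ and $\kappa_{xy}=\sqrt\chi$. Take $\delta=\mu_{xy}^2/L_x$ and the smallest budgets in \eqref{eq:params}.

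The primal steps use the dual iterates only through $\lambda^k\eqdef\sqrt Wy^k$, and
\[
\lambda^k=\lambda^{k-1}+\eta_yWw_0^k.
\]
The clients can therefore store $\lambda^k$ in place of $y^k$, and each window of clock $0$ costs one round. All other operations, including the computation of $z(s)$ and the restarts, separate across clients. Theorem~\ref{thm:main} gives (ii).\qed

\section{Proof of the Lower Bounds (Theorem~\ref{thm:lower})}\label{app:lower}

Let $U$ be a uniformly (Haar) distributed orthogonal $d\times d$ matrix, and let $e\in\R^d$ be a fixed unit vector. A \emph{forward query} returns $Ux$ for a chosen $x$, and a \emph{backward query} returns $U^\top x$. An \emph{$N$-query procedure} is a randomized adaptive procedure that makes at most $N$ queries of each kind.

\subsection{Two lemmas on random orthogonal matrices}

The first lemma says that $N$ queries do not suffice to locate $U^je$ for $j>N$.

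\begin{lemma}\label{lem:haar}
Let $v$ be the output of an $N$-query procedure, with $\|v\|\le1$. Let $j>N$, $m=2N+j$ and $d>m$. Then
\[
\mathbb E\la v,U^je\ra^2\le\frac{(j+1)^2m(m+1)}{d-m}.
\]
\end{lemma}

\begin{proof}
By conditioning on the seed, we may assume that the procedure is deterministic. By adding queries, we may assume that it makes exactly $N$ of each kind. After $v$ has been produced, we append the $j$ forward queries $e,Ue,\dots,U^{j-1}e$. There are now $m$ queries in total.

\paragraph{Orthonormalizing the queries.}
We build orthonormal systems $a_1,\dots,a_m$ and $b_1,\dots,b_m$ with $Ua_s=b_s$. Suppose that query $s$ is forward. By a fixed measurable rule, choose a unit vector $a_s\perp a_1,\dots,a_{s-1}$ such that the queried vector lies in the span of $a_1,\dots,a_s$, and reveal $b_s=Ua_s$. For a backward query, choose $b_s$ in the same way and reveal $a_s=U^\top b_s$. In both cases the first $s$ pairs determine the answer.

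Given the first $s-1$ pairs, $U$ restricts to a uniformly distributed isometry from $\{a_1,\dots,a_{s-1}\}^\perp$ onto $\{b_1,\dots,b_{s-1}\}^\perp$. This follows by induction. Indeed, a uniform isometry maps a fixed unit vector to a uniform unit vector, and given this image it is uniform between the two orthogonal complements. The same holds for its inverse.

The vector revealed at step $s$ is thus conditionally uniform on the unit sphere of a subspace of dimension at least $d-m$. So its inner product with any previously determined vector of norm at most one has conditional second moment at most $1/(d-m)$.

\paragraph{Collecting the small inner products.}
Let $\xi\ge0$ be such that $\xi^2$ is the sum of the squares of
\begin{itemize}
\item[(a)] $\la a_r,e\ra$, for backward $r$;
\item[(b)] $\la a_r,b_s\ra$, when $s$ is forward and $r\le s$, or $r$ is backward and $r>s$;
\item[(c)] $\la v,b_s\ra$, for $s>2N$.
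\end{itemize}
Each of these pairs a revealed vector with a previously determined one, and the kind of a query is determined before its answer. There are at most $m^2$ index pairs in (b), and at most $m$ indices in (a) and (c) together. Hence
\begin{equation}\label{eq:xi}
\mathbb E\xi^2\le\frac{m(m+1)}{d-m}.
\end{equation}

\paragraph{Following the orbit of $e$.}
By the appended queries, for $1\le l\le j$ we can write $U^le=\sum_sp_s^lb_s$, where $p^l_s=\la a_s,U^{l-1}e\ra$ and $\|p^l\|=1$. Thus $p^{l+1}=\Gamma p^l$ for $l<j$, where the matrix $\Gamma_{rs}=\la a_r,b_s\ra$ has operator norm at most one.

Let $J_l$ be the set of forward indices with the first $l-1$ of them removed. Let $\theta_l$ be the norm of the part of $p^l$ outside $J_l$. By (a), $\theta_1\le\xi$. If $s\in J_l$ and $r\notin J_{l+1}$, then either $r\le s$, or $r>s$ and $r$ is backward. In both cases $\Gamma_{rs}$ is listed in (b), so this block of $\Gamma$ has norm at most $\xi$. Splitting $p^l$ into its parts inside and outside $J_l$ gives $\theta_{l+1}\le\xi+\theta_l$. Hence $\theta_j\le j\xi$.

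Since $j>N$, every index in $J_j$ exceeds $2N$. By (c) and Bessel's inequality,
\[
|\la v,U^je\ra|=\Big|\sum_sp_s^j\la v,b_s\ra\Big|\le\xi+\theta_j\le(j+1)\xi.
\]
Together with \eqref{eq:xi}, this proves the lemma.
\end{proof}

From now on, $o(1)$ denotes a random variable that tends to zero in probability as $d\to\infty$, uniformly over all $N$-query procedures, with all other parameters fixed.

\begin{lemma}\label{lem:tail}
Let $(\alpha_j)_{j\in\mathbb Z}$ be a fixed absolutely summable real sequence with $\tau\eqdef\sum_{j>N}\alpha_j^2>0$, and let $t=\sum_j\alpha_jU^je$. Then
\[
\|t\|^2=\sum_j\alpha_j^2+o(1),\qquad\la e,t\ra=\alpha_0+o(1),
\]
and the output $\hat t$ of any $N$-query procedure satisfies $\|\hat t-t\|^2\ge\tau-o(1)$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:haar} with no queries and $v=e$ shows that $\la U^ie,U^je\ra=\la e,U^{|i-j|}e\ra$ tends to zero in mean for $i\ne j$. These inner products are bounded by one and $\sum_j|\alpha_j|<\infty$, so we may pass to the limit term by term. This proves the first two claims. For $t_+\eqdef\sum_{j>N}\alpha_jU^je$, it also gives $\la t,t_+\ra=\tau+o(1)$ and $\|t_+\|^2=\tau+o(1)$.

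The ball of radius $\sum_j|\alpha_j|$ about the origin contains $t$. Projecting $\hat t$ onto it does not increase the error, so we may assume that $\hat t$ lies in this ball. Lemma~\ref{lem:haar}, applied term by term after rescaling, gives $\la\hat t,t_+\ra=o(1)$. By the Cauchy-Schwarz inequality,
\[
\|t-\hat t\|\,\|t_+\|\ge\la t-\hat t,t_+\ra=\tau+o(1),
\]
which proves the last claim.
\end{proof}

\subsection{The hard instances}

Define
\[
C\eqdef\tfrac12(I+U),\qquad S\eqdef\tfrac12(I-U),\qquad B\eqdef\begin{pmatrix}C&S\end{pmatrix},\qquad H\eqdef CC^\top+QSS^\top.
\]
Then $BB^\top=CC^\top+SS^\top=I$, and so $I\preceq H\preceq QI$. A product with $B$ costs one forward query, because $B(u_1,u_2)=\frac12(u_1+u_2)+\frac12U(u_1-u_2)$. A product with $B^\top$ costs one backward query. Expanding the definition of $H$ gives
\[
H=\frac{Q+1}2I-\frac{Q-1}4(U+U^\top)=\frac{(\sqrt Q+1)^2}4\left((1+q^2)I-qU-qU^{-1}\right).
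\]
Put
\[
h\eqdef\sum_{j\in\mathbb Z}q^{|j|}U^je.
\]
The number $(1+q^2)q^{|j|}-q^{1+|j-1|}-q^{1+|j+1|}$ is zero for $j\ne0$. For $j=0$ it equals $1-q^2=4\sqrt Q/(\sqrt Q+1)^2$. Therefore
\begin{equation}\label{eq:h}
Hh=\sqrt Q\,e.
\end{equation}
In particular $h\ne0$, which will give $\Delta(0,0)>0$ in each instance below.

\paragraph{The gradient oracle.}
Take
\[
G(x)=\frac{\mu_x}2\la x,Hx\ra-\mu_x\sqrt Q\la e,x\ra,\qquad K=L_{xy}I,\qquad F=0.
\]
Since $Q=\kappa_x$, Assumptions~\ref{as:G}--\ref{as:K} hold. Only $G$ depends on $U$, and a gradient call costs one query of each kind. By \eqref{eq:h}, $x^\star=h$, and clearly $Y^\star=\{0\}$. Lemma~\ref{lem:tail} gives
\[
\Delta(0,0)=\mu_x\frac{1+q^2}{1-q^2}+o(1),\qquad\mu_x\|\hat x-x^\star\|^2\ge\mu_x\frac{q^{2N+2}}{1-q^2}-o(1).
\]
Hence
\begin{equation}\label{eq:ratio1}
\frac{\mu_x\|\hat x-x^\star\|^2}{\Delta(0,0)}\ge\frac{q^{2N+2}}2-o(1).
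\end{equation}

\paragraph{The matrix and prox oracles.}
Now $Q=L_{xy}^2/(\mu_x\delta)$. For $x=(x_1,x_2)\in\R^d\times\R^d$, let
\[
G(x)=\frac{L_x}2\|x_1\|^2+\frac{\mu_x}2\|x_2\|^2,\qquad\Lambda\eqdef\begin{pmatrix}\mu_{xy}I&0\\0&L_{xy}I\end{pmatrix},\qquad e'\eqdef\delta\sqrt Q\,e.
\]
We write the problem of minimizing $G(x)$ subject to $B\Lambda x=e'$ in the form \eqref{eq:problem} in two ways.
\begin{itemize}
\item For the matrix oracle, $K=B\Lambda$ and $F$ is the indicator function of $\{e'\}$. Only $K$ depends on $U$.
\item For the prox oracle, $K=\Lambda$ and $F$ is the indicator function of $\{u:Bu=e'\}$. Only $F$ depends on $U$. The projection onto this set is $u\mapsto u-B^\top(Bu-e')$, so Moreau's identity gives $\prox_{\eta F^\star}(y)=B^\top(By-\eta e')$.
\end{itemize}
In both cases a call to the chosen oracle costs one query of each kind. The spectrum of $KK^\top$ lies in $[\mu_{xy}^2,L_{xy}^2]$, so Assumption~\ref{as:K} holds.

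Consider the point
\[
x^\star=\left(\frac{\mu_{xy}}{L_x}C^\top h,\ \frac{L_{xy}}{\mu_x}S^\top h\right).
\]
It satisfies $\nabla G(x^\star)=\Lambda B^\top h$, and $B\Lambda x^\star=\delta Hh=e'$ by \eqref{eq:h}. So $(x^\star,y^\star)$ is a saddle point, with $y^\star=-h$ in the first case and $y^\star=-B^\top h$ in the second. It is unique because $K^\top$ is injective, and in both cases $\|y^\star\|=\|h\|$. Moreover,
\[
\mu_x\|x^\star\|^2\le2G(x^\star)=\delta\la h,Hh\ra,\qquad\delta\|y^\star\|^2\le\delta\la h,Hh\ra.
\]
By \eqref{eq:h} and Lemma~\ref{lem:tail},
\begin{equation}\label{eq:delta0}
\Delta(0,0)\le2\delta\sqrt Q\la e,h\ra=2\delta\sqrt Q+o(1).
\end{equation}

Next, $S^\top h=\sum_j\alpha_jU^je$ with $\alpha_j=\frac12(q^{|j|}-q^{|j+1|})$. Since $(1-q)/(1+q)=1/\sqrt Q$,
\[
\sum_{j>N}\alpha_j^2=\frac{(1-q)^2}4\cdot\frac{q^{2N+2}}{1-q^2}=\frac{q^{2N+2}}{4\sqrt Q}.
\]
Lemma~\ref{lem:tail}, applied to $\hat t=\frac{\mu_x}{L_{xy}}\hat x_2$, gives
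\[
\mu_x\|\hat x-x^\star\|^2\ge\delta Q\,\|\hat t-S^\top h\|^2\ge\frac{\delta\sqrt Q}4q^{2N+2}-o(1).
\]
Combining this with \eqref{eq:delta0}, we obtain
\begin{equation}\label{eq:ratio2}
\frac{\mu_x\|\hat x-x^\star\|^2}{\Delta(0,0)}\ge\frac{q^{2N+2}}8-o(1).
\end{equation}

\subsection{Completing the proof}

The error terms in \eqref{eq:ratio1} and \eqref{eq:ratio2} are uniform over methods. Hence, for one sufficiently large $d$, inequality \eqref{eq:lower} holds with probability at least $3/4$ for every method. This proves (i) and (ii).

Suppose now that a method succeeds with probability at least $1/2$ on every problem. On the random instance, success and \eqref{eq:lower} then occur together with positive probability. Thus $q^{2N+2}\le10\varepsilon$. Since $\log\frac1q=\log\big(1+\frac2{\sqrt Q-1}\big)\le\frac2{\sqrt Q-1}$, we conclude that $N+1\ge\frac{\sqrt Q-1}4\log\frac1{10\varepsilon}$.\qed

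\section{Proof of Lemma~\ref{lem:growth}}\label{app:growth}

It suffices to consider $y\in\dom F^\star$, since $E=+\infty$ elsewhere. Fix $y^\star\in Y^\star$. The saddle-point conditions are $\nabla G(x^\star)=-K^\top y^\star$ and $Kx^\star\in\partial F^\star(y^\star)$. By the second one,
\[
\phi(y)\eqdef\cL^\star-\cL(x^\star,y)=F^\star(y)-F^\star(y^\star)-\la Kx^\star,y-y^\star\ra\ge0.
\]
The function $\cL(\cdot,y)$ is $L_x$-smooth, and its gradient at $x^\star$ is $K^\top(y-y^\star)$. One gradient step from $x^\star$ with stepsize $1/L_x$ therefore shows that
\begin{equation}\label{eq:E}
E(y)\ge\phi(y)+\frac1{2L_x}\|K^\top(y-y^\star)\|^2.
\end{equation}
If $K^\top y=K^\top y^\star$, then $x^\star$ minimizes $\cL(\cdot,y)$ and $E(y)=\phi(y)$. Since $Y^\star=\{y:E(y)=0\}$, it follows that
\begin{equation}\label{eq:Y}
Y^\star=\{y\in\dom F^\star:\ K^\top y=K^\top y^\star,\ \phi(y)\le0\}.
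\end{equation}

\begin{itemize}
\item[(i)] If $\mu_{xy}^2\le\lambda_{\min}(KK^\top)$, the claim follows directly from \eqref{eq:E}. In the other case of Assumption~\ref{as:K}, every point at which $F$ has a subgradient lies in $\range K$, because $\partial F^\star$ is the inverse of $\partial F$. These points include the relative interior of $\dom F$ \citep[Theorems~23.4 and~23.5]{Rock}, so $\dom F\subseteq\range K$. Hence $F^\star$ and $\phi$ are invariant under translations by $\ker K^\top$. By \eqref{eq:Y}, $y^\star+\ker K^\top\subseteq Y^\star$. Therefore
\[
\|K^\top(y-y^\star)\|\ge\mu_{xy}\dist(y,y^\star+\ker K^\top)\ge\mu_{xy}\dist(y,Y^\star),
\]
and \eqref{eq:E} gives the claim.

\item[(ii)] Strong convexity gives $\phi(y)\ge\frac{\mu_y}2\|y-y^\star\|^2$, and \eqref{eq:E} applies.

\item[(iii)] The conjugate of a polyhedral function is polyhedral \citep[Theorem~19.2]{Rock}. Thus $\dom F^\star$ is a polyhedron on which $\phi$ is a maximum of finitely many affine functions, and \eqref{eq:Y} is a finite linear system. By the theorem of \citet{Hoffman}, the distance to the solution set of a consistent finite linear system is at most a constant times the largest violation. So there is $A>0$ such that
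\[
\dist^2(y,Y^\star)\le A\left(\|K^\top(y-y^\star)\|^2+\phi(y)^2\right)\qquad\text{for all }y\in\dom F^\star.
\]
Let $D\eqdef\|x^{(0)}-x^\star\|_M^2+\dist^2(y^{(0)},Y^\star)$. If $E(y)\le D$, then $\phi(y)^2\le D\phi(y)$, and \eqref{eq:E} gives
\[
\dist^2(y,Y^\star)\le A\max\{2L_x,D\}\,E(y).
\]
Take $\delta=\min\{1,\,2/(A\max\{2L_x,D\})\}$. Then $\Delta^0\le D$, and Assumption~\ref{as:growth} holds.\qed
\end{itemize}

\end{document}
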